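# SPARSE SECANT UPDATE METHODS WITH ONLY OCCASIONALLY ACCURATE SECANT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the secant condition in Broyden's method, or in Schubert's sparse method, has to be accurate. The setting is local: the Jacobian has the assumed sparsity and is nonsingular and Hölder continuous at the solution, and steps are computed from exact function values. If the update is made on any infinite set of iterations, however thin, and omitted on the others, then convergence in $\mathbf R^n$ is $n$-step q-superlinear. More generally, for relaxation parameters $\sigma_k\ge0$ with $\sup\sigma_k<2$, this is guaranteed exactly when $\sum\sigma_k=\infty$, and in this result $n$ cannot be lowered. When function differences have bounded relative noise, the filtered secant conditions of Dennis and Walker can give merely linear convergence although infinitely many differences are exact. If their tolerance is multiplied by any fixed factor greater than one, then $n$-step q-superlinear convergence holds whenever the noise level tends to zero along a subsequence.

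**Key words.** quasi-Newton methods, superlinear convergence, sparse nonlinear equations, update skipping, inaccurate secant conditions, Schubert's method, Broyden's method

## 1. Introduction.

Dennis and Walker (1985) showed that the secant condition in the updates of Broyden (1965) and Schubert (1970) can be replaced by any member of a certain box without loss of local q-linear convergence. Their results on the speed of convergence require accuracy at *every* iteration. Their Corollary 3.2 asks each update to carry a fixed proportion of the accurate secant information, and their estimate (4.3) involves the *upper* limit of the noise levels.

Here we ask whether it is enough to be accurate now and then. An accurate secant condition may be expensive, and in the sparse case an update usually calls for a new factorization. The box contains the choice that leaves the matrix unchanged, so the simplest form of the question is whether superlinear convergence survives when almost all updates are omitted.

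*Problem.* For $F:\Omega\subseteq\mathbf R^n\to\mathbf R^n$, approximate a solution $x_*$ of $F(x)=0$ by an iteration

$$x_{k+1}=x_k+s_k,\qquad B_ks_k=-F(x_k).\tag{1.1}$$

We write $|\cdot|$ for the $l_2$ norm and its operator norm, and $\|\cdot\|$ for the Frobenius norm. Let $\mathbf Z$ be the space of matrices with a given sparsity pattern, which may be full. The following is assumed throughout.

*The standard hypothesis.* $F$ is continuously differentiable on an open convex neighborhood $\Omega$ of $x_*$, $F(x_*)=0$, and $J=F'(x_*)$ is nonsingular. There are $\gamma\ge0$ and $p\in(0,1]$ such that $F'(x)\in\mathbf Z$ and $|F'(x)-J|\le\gamma|x-x_*|^p$ for $x\in\Omega$.

Set

$$e_k=x_k-x_*,\qquad q_k=|e_{k+1}|/|e_k|,\qquad M_k=I-B_k^{-1}J.$$

The *r-factor* of the iteration is $\limsup|e_k|^{1/k}$. Convergence is *$n$-step q-superlinear* if

$$\lim_{k\to\infty}|e_{k+n}|/|e_k|=0,\tag{1.2}$$

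in which case the r-factor is zero.

The classical arguments of Broyden, Dennis and Moré (1973) and Marwil (1979) show that $q_k\to0$ along the iterations at which an accurate update is made. If these iterations are rare, that alone says nothing about the r-factor. We show that it nevertheless forces (1.2). While $B_k$ stands still, the errors undergo a perturbed power iteration. Unless it nearly annihilates the error in $n$ steps, it keeps the error in directions along which $B_k$ is visibly wrong, and the next accurate secant condition detects this however late it comes.

The earlier superlinear convergence theorems for relaxed Broyden updates that we know keep the relaxation parameter in a compact subinterval of $(0,2)$; see Moré and Trangenstein (1976) and Mannel (2021). The explicit rates of Lin, Ye and Zhang (2021) concern an update at every step. Kolda, O'Leary and Nazareth (1998) study skipped updates, but for finite termination on quadratics with exact line searches. Lazy Newton methods, such as that of Alphonse, Dvurechensky and Sirotenko (2026), refresh the whole derivative from time to time, whereas a secant condition gives information in only one direction.

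In § 2 we recall the box and bound the total effect of the updates. In § 3 we give the sharp condition for (1.2) under relaxation or skipping, and we treat randomly chosen rows. In § 4 we turn to noisy function differences, where the answer is negative for the filters of Dennis and Walker and positive once they are given a margin. The positive results rest on a theorem about general iterations (1.1), proved in the appendix. That theorem also shows that a q-linearly convergent BFGS iteration with $J$ positive definite converges q-superlinearly if it is updated infinitely often.

## 2. Secant conditions and local linear convergence.

Let $\varepsilon_1,\dots,\varepsilon_n$ be the standard basis, and let $P_i$ be the coordinate projection onto the pattern of the $i$th row. Put $c^+=1/c$ for $c\ne0$ and $0^+=0$. The sparse secant update determined by a vector $y_k$ is

$$B_{k+1}=B_k+\sum_{i=1}^n(|P_is_k|^2)^+\,\varepsilon_i^T(y_k-B_ks_k)\,\varepsilon_i(P_is_k)^T.\tag{2.1}$$

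The accurate secant condition is $y_k^\chi=F(x_{k+1})-F(x_k)$, and by (1.1) it satisfies $y_k^\chi-B_ks_k=F(x_{k+1})$. The box consists of the vectors

$$y_k=B_ks_k+\operatorname{diag}(\sigma_{1k},\dots,\sigma_{nk})F(x_{k+1}),\qquad 0\le\sigma_{ik}\le2.\tag{2.2}$$

Row $i$ receives the usual update if $\sigma_{ik}=1$ and is left alone if $\sigma_{ik}=0$. We use the following case of Dennis and Walker (1985, Thm. 2.2).

THEOREM 2.1. *Let $r\in(0,1)$. If $x_0$ and $B_0\in\mathbf Z$ are sufficiently near $x_*$ and $J$, then for all choices in (2.2) the iteration (1.1), (2.1) is well defined, $|e_{k+1}|\le r|e_k|$ for all $k$, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded.*

We call a run of (1.1), (2.1), (2.2) in $\Omega$, with $B_0\in\mathbf Z$, *regular* if these conclusions hold for some $r<1$ and $x_k\ne x_*$ for all $k$. Thus every run started near $(x_*,J)$ either reaches $x_*$ or is regular. Define $g_k\in\mathbf R^n$ by

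$$g_{ik}=|P_is_k|^+\,\varepsilon_i^TF(x_{k+1}).$$

The next lemma is a form of the usual bounded deterioration estimate.

LEMMA 2.2. *In a regular run, row $i$ of $B_{k+1}-B_k$ has length $\sigma_{ik}|g_{ik}|$, and*

$$\sum_k\sum_i\sigma_{ik}(2-\sigma_{ik})g_{ik}^2\le\Gamma<\infty,\tag{2.3}$$

$$|g_k|\ge\frac{|F(x_{k+1})|}{|s_k|}\ge c_*q_k\quad\text{for }k\ge k_*,\tag{2.4}$$

*where $c_*=1/(4|J^{-1}|)$, and $\Gamma$ and $k_*$ depend only on $F$, $r$, $x_0$ and $B_0$.*

*Proof.* Let $J_k=\int_0^1F'(x_k+ts_k)\,dt\in\mathbf Z$. Then $F(x_{k+1})=(J_k-B_k)s_k$. If $P_is_k=0$, the $i$th component of this vector vanishes. Otherwise $g_{ik}$ is the component of row $i$ of $J_k-B_k$ along $P_is_k$. The update multiplies this component by $1-\sigma_{ik}$ and changes nothing else in the row. This gives the first assertion, and also

$$\|B_{k+1}-J_k\|^2=\|B_k-J_k\|^2-\sum_i\sigma_{ik}(2-\sigma_{ik})g_{ik}^2.\tag{2.5}$$

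Now $\|J_k-J\|\le\zeta_k\equiv\sqrt n\,\gamma r^{pk}|e_0|^p$, so $\|B_{k+1}-J\|\le\|B_k-J\|+2\zeta_k$. Both norms in (2.5), and the same norms with $J$ in place of $J_k$, are therefore at most $A=\|B_0-J\|+3\sum\zeta_k$. Replacing $J_k$ by $J$ in (2.5) causes an error of at most $4A\zeta_k$, and summation gives (2.3).

The first inequality in (2.4) follows from $|P_is_k|\le|s_k|$. The second follows from $|s_k|\le2|e_k|$ and the bound $|F(x)|\ge|x-x_*|/(2|J^{-1}|)$, valid near $x_*$. ∎

## 3. Speed of convergence.

For $\mu>0$, we say that an iteration has *property* $(P_\mu)$ if

$$q_k\le\mu\ \text{ for infinitely many }k,\qquad\text{and}\qquad\sum_{k:\,q_k>\mu}\|B_{k+1}-B_k\|<\infty.$$

Theorem A.1 of the appendix shows that a regular run satisfies (1.2) if it has $(P_\mu)$ for every $\mu>0$. Convergence of the matrices is not required.

THEOREM 3.1. *For a regular run, set $\omega_k=\min_i\sigma_{ik}(2-\sigma_{ik})$. Suppose that for some constant $\kappa$,*

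$$\max_i\sigma_{ik}\le\kappa\omega_k\quad\text{for all }k.\tag{3.1}$$

*If $\sum\omega_k=\infty$, then convergence is $n$-step q-superlinear.*

*Proof.* By (2.3), $\sum\omega_k|g_k|^2<\infty$. Hence $\liminf|g_k|=0$, and (2.4) gives $\liminf q_k=0$. If $k\ge k_*$ and $q_k>\mu$, then $|g_k|\ge c_*\mu$, and so

$$\|B_{k+1}-B_k\|\le\kappa\omega_k|g_k|\le\frac{\kappa}{c_*\mu}\,\omega_k|g_k|^2.$$

Thus $(P_\mu)$ holds for every $\mu>0$. ∎

COROLLARY 3.2. *Let $\sigma_{ik}=\sigma_k$ for all $i$, where $\sigma_k\ge0$ and $\sup\sigma_k<2$.*

(a) *If $\sum\sigma_k=\infty$, then every regular run satisfies (1.2). In particular, this holds if the usual update is made on an arbitrary infinite set of iterations and omitted on the rest.*

(b) *If $\sum\sigma_k<\infty$, then for $n=1$ and $F(x)=x+x^2$ there are regular runs, with $(x_0,B_0)$ arbitrarily near $(0,1)$, for which $\inf q_k>0$.*

*Proof.* Part (a) is a case of Theorem 3.1. For (b), put $G_k=B_k-1-x_k$. Direct computation gives

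$$x_{k+1}=x_kG_k/B_k,\qquad G_{k+1}=(1-\sigma_k)(1-x_k/B_k)G_k+x_k.$$

Take $x_0=t^2$ and $G_0=t$. For small $t>0$, Theorem 2.1 gives $|x_{k+1}|\le|x_k|/2$, and hence $\frac12\le B_k\le3$ as long as $x_k\ne0$.

For each fixed $k$, we have $G_k\to0$ and $0\ne x_k=o(G_k)$ as $t\to0$. This follows by induction, since $G_{k+1}\sim(1-\sigma_k)G_k$ if $\sigma_k\ne1$, and $G_{k+1}=x_k$ if $\sigma_k=1$.

Choose $m$ with $\sum_{k\ge m}\sigma_k<\frac14$. For $k\ge m$,

$$|G_{k+1}|\ge(1-\sigma_k-2|x_k|)|G_k|-|x_k|,$$

and $\sum_{k\ge m}|x_k|\le2|x_m|$. For small $t$ it follows that $|G_k|\ge\frac12|G_m|-2|x_m|>0$ for all $k\ge m$. Since $q_k=|G_k|/B_k$, this proves (b). ∎

The number of steps in (1.2) cannot be reduced.

PROPOSITION 3.3. *For each $n\ge2$ there is a regular run as in Corollary 3.2(a), with $F$ linear and the pattern full, for which $|e_{k+n-1}|/|e_k|$ does not tend to zero.*

*Proof.* Let $v_l=\varepsilon_n+\delta^{l-n}\varepsilon_l$ for $l<n$, and let $v_n=\varepsilon_n$. Define $N$ by $Nv_l=v_{l+1}$ for $l<n$ and $Nv_n=0$. Then $N\varepsilon_l=\delta^{n-l}v_{l+1}$ for $l<n$, so $|N|=O(\delta)$ as $\delta\to0$. Take $F(x)=(I-N)x$ and $B=I+\beta v_1\varepsilon_n^T$, so that $Bv_l=v_l+\beta v_1$.

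Suppose that $F(x_k)=-cBv_1$ with $c\ne0$, and that $B$ is used for $n$ steps. These steps are $cv_1,\dots,cv_n$, and the function values they produce are $-cBv_2,\dots,-cBv_n,-c\beta v_1$. An update with $\sigma=\frac12$ at the last step replaces $\beta$ by $\beta/2$, and the cycle begins again with a new $c\ne0$.

The run is regular if $\delta>0$ and then the initial $\beta>0$ are chosen small. At the beginnings of the cycles, $|F(x_{k+n-1})|/|F(x_k)|\to1/|v_1|>0$. ∎

The box also allows rows to be updated at different times. It is not enough to update each row infinitely often. Take

$$F(x)=\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix}x,\qquad 0<\delta<1,\qquad B_0=I,\qquad F(x_0)=\varepsilon_1,$$

and update rows $1,2,1,2,\dots$ in turn. The chosen component of $F(x_{k+1})$ is always zero, so $B_k=I$ and $q_k=\delta$ for all $k$. A random choice of rows prevents this.

THEOREM 3.4. *Let $x_0$ and $B_0$ be as in Theorem 2.1. Let $I_0,I_1,\dots$ be independent random subsets of $\{1,\dots,n\}$ with $\Pr(i\in I_k)=\pi_k$ for every $i$. Take $\sigma_{ik}=1$ for $i\in I_k$ and $\sigma_{ik}=0$ otherwise. If $\sum\pi_k=\infty$, then with probability one the run either reaches $x_*$ or satisfies (1.2).*

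*Proof.* If the run reaches $x_*$, set $g_k=0$ and $q_k=0$ from then on. The bounds (2.3) and $|g_k|\ge c_*q_k$ remain valid. Both $g_k$ and $q_k$ are determined by $I_0,\dots,I_{k-1}$, so taking expectations in (2.3) gives $\mathbf E\sum\pi_k|g_k|^2\le\Gamma$. Hence $\liminf q_k=0$ almost surely.

With sums taken over the $k\ge k_*$ for which $q_k>\mu$, we also have

$$\mathbf E\sum_k\|B_{k+1}-B_k\|\le\mathbf E\sum_k\pi_k\sum_i|g_{ik}|\le\frac{\sqrt n}{c_*\mu}\,\mathbf E\sum_k\pi_k|g_k|^2<\infty.$$

Apply this with $\mu=1,\frac12,\frac13,\dots$. Almost surely, a run that does not reach $x_*$ has $(P_\mu)$ for every $\mu>0$. ∎

## 4. An application.

We now take up the noise model of Dennis and Walker (1985, § 4). As there, the exact value $F(x_k)$ is used in (1.1). The update is based on an observation $\tilde y_k$ and a known bound

$$|\tilde y_k-y_k^\chi|\le\eta_k\equiv\nu_k\bigl(|F(x_k)|+|F(x_{k+1})|\bigr),\tag{4.1}$$

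in which the noise level $\nu_k\ge0$ may vary with $k$. Nothing else is assumed about the errors.

Fix $\theta\ge1$, and set $w_k=\tilde y_k-B_ks_k$ and $h_{ik}=\max\{|w_{ik}|-\theta\eta_k,0\}$. We consider secant conditions

$$y_k=B_ks_k+d_k,\qquad d_{ik}w_{ik}\ge0,\qquad h_{ik}\le|d_{ik}|\le\min\{|w_{ik}|,2h_{ik}\}.\tag{4.2}$$

For $\theta=1$, the lower extreme is the conservative choice $\hat y_k$ of Dennis and Walker, and the upper extreme is the choice $\bar y_k$ that they recommend; see their (2.10) and (3.22). Row by row, the latter is the ART3 step of Herman (1975). Taking $\theta>1$ is a familiar device for dead zones in adaptive control; compare Peterson and Narendra (1982).

Write $f_{ik}=\varepsilon_i^TF(x_{k+1})$. If $h_{ik}>0$, then $f_{ik}$ has the sign of $w_{ik}$ and

$$|f_{ik}|\ge|w_{ik}|-\eta_k\ge h_{ik}.\tag{4.3}$$

Thus (4.2) lies in the box, with $\sigma_{ik}=d_{ik}/f_{ik}$ if $h_{ik}>0$ and $\sigma_{ik}=0$ otherwise, and Theorem 2.1 applies. Condition (3.1) need not hold.

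THEOREM 4.1. *Consider a regular run satisfying (4.1) and (4.2) with $\theta>1$, and let $\nu_*=\liminf\nu_k$.*

(a) *If $\nu_*=0$, then convergence is $n$-step q-superlinear.*

(b) *Suppose that $\xi=(1+\theta\sqrt n)|J||J^{-1}|\nu_*$ lies in $(0,1)$, and put $\mu=\xi/(1-\xi)$. If $|M_k|\le L$ and $\|M_k\|\le D$ for large $k$, where $\mu<L\le D$, then*

$$\limsup_{k\to\infty}|e_k|^{1/k}\le\min\left\{8L^{1-1/n}\mu^{1/n},\ \frac{10D}{\sqrt{\log(D/\mu)}}\right\}.\tag{4.4}$$

*Proof.* Put $\lambda=1-1/\theta>0$. If $h_{ik}>0$, then

$$|d_{ik}|\le\lambda|w_{ik}|+(1-\lambda)2h_{ik}=(2-\lambda)|w_{ik}|-2\eta_k.$$

With (4.3), this gives $2|f_{ik}|-|d_{ik}|\ge\lambda|w_{ik}|$. Let $\Delta_{ik}=|d_{ik}||P_is_k|^+$ be the length of the change in row $i$. When $h_{ik}>0$ we have $f_{ik}\ne0$, hence $P_is_k\ne0$, and

$$\sigma_{ik}(2-\sigma_{ik})g_{ik}^2=\Delta_{ik}\frac{2|f_{ik}|-|d_{ik}|}{|P_is_k|}\ge\lambda\Delta_{ik}\frac{|w_{ik}|}{|s_k|}.$$

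It follows from (2.3) that

$$\sum_k\sum_i\Delta_{ik}|w_{ik}|/|s_k|<\infty.\tag{4.5}$$

Each term of this series is at least $h_{ik}^2/|s_k|^2$. Therefore $|w_k|\le\theta\sqrt n\,\eta_k+o(|s_k|)$, and

$$|F(x_{k+1})|\le(1+\theta\sqrt n)\eta_k+o(|s_k|).\tag{4.6}$$

Along a subsequence on which $\nu_k\to\nu_*$, (4.1) and (4.6) give $q_k\le\xi(1+q_k)+o(1)$. Hence $\liminf q_k\le\mu$, where in case (a) we put $\xi=\mu=0$.

Let $\mu'>\mu$. By (2.4) and (4.6), there is $c>0$ such that $\eta_k\ge c|s_k|$ for all large $k$ with $q_k>\mu'$. For these $k$, every row that changes has $|w_{ik}|>\eta_k\ge c|s_k|$. So (4.5) shows that the changes at these iterations are summable, and $(P_{\mu'})$ holds. Both assertions follow from Theorem A.1, the second on letting $\mu'$ decrease to $\mu$. ∎

*Remark.* Both bounds in (4.4) have the right order. For $0<\nu_*<L\le\frac12$, define $M$ by $M\varepsilon_l=L\varepsilon_{l+1}$ for $l<n$ and $M\varepsilon_n=\nu_*\varepsilon_1$. Take $F(x)=(I-M)x$, $B_0=I$ and $F(x_0)=\varepsilon_1$. The observations $\tilde y_k=s_k$ never cause an update. They satisfy (4.1) with $\nu_k=\nu_*$ at every $n$th step and $\nu_k=L$ at the others.

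The r-factor of this run is $L^{1-1/n}\nu_*^{1/n}$. For small $\nu_*$ we have $\mu\le6(1+\theta\sqrt n)\nu_*$, so the first bound is attained up to a factor depending only on $\theta$. For the second, fix $D$ and take $n=\lceil\log(D/\nu_*)\rceil$ and $L=D/\sqrt n$. The r-factor is then at least $D/(e\sqrt n)$, and $n\sim\log(D/\mu)$ as $\nu_*\to0$.

The margin $\theta>1$ cannot be dispensed with. Without it, the noise can turn the rows of $B_k-J$ while hardly shortening them, and so arrange that each exact secant condition is nearly satisfied in advance. The turning is done by many small projections, a well-known device that is used, for example, by Kopecká and Müller (2014).

THEOREM 4.2. *Let $n=2$, let the pattern be full, and let $F(x)=x$. Use either $\hat y_k$ throughout or $\bar y_k$ throughout, with $\theta=1$. For every $\delta\in(0,\frac1{10}]$ and $x_0\ne0$, there are $B_0$ with $\|B_0-I\|<2\delta$, levels $\nu_k\in\{0,2\delta\}$, and observations satisfying (4.1), such that the run is regular, $\nu_k=0$ infinitely often, and the r-factor is at least $\delta/3$.*

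*Proof.* Write $E=B_k-I$ for the current error matrix, $M=(I+E)^{-1}E$, and $u=s_k/|s_k|$. Note that $x_{k+1}=-Es_k=Mx_k$. The rows of $E$ will start with lengths less than $\delta$, and no update lengthens them. Hence $|M|<\frac12$ throughout, and the run is regular provided no iterate vanishes.

*Step 1. The available moves.* At each iteration we can bring about any of the following:

- a *wait*, in which $E$ is unchanged;
- a *row move* $E\mapsto E-\sigma\varepsilon_i\varepsilon_i^TEuu^T$, with any $i$ and any $\sigma\in[0,1]$;
- an *exact update* $E\mapsto E(I-uu^T)$.

The exact update results from $\nu_k=0$. For the other two take $\nu_k=2\delta$, so that $|F(x_{k+1})|\le2\delta|s_k|\le\eta_k$. Then $\tilde y_k=y_k^\chi$ produces a wait. For a row move, add to the $i$th component of $y_k^\chi$ an error with the sign of $f_{ik}$. Give it the size $\eta_k-(1-\sigma)|f_{ik}|$ in the case of $\hat y_k$, and $\eta_k-(1-\sigma/2)|f_{ik}|$ in the case of $\bar y_k$. In both cases $d_{ik}=\sigma f_{ik}$, and the other row is unchanged.

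Let $\mathbf U$ be the open set of matrices $E$ whose eigenvalues are not real and whose rows have lengths in $(\delta/2,\delta)$. For $E\in\mathbf U$, the eigenvalues of $M$ have arguments $\pm\vartheta$, where

$$\cos^2\vartheta=\Theta(E)\equiv\frac{(\operatorname{tr}E+2\det E)^2}{4\det E\,\det(I+E)}.$$

Call $E\in\mathbf U$ *irrational* if $\vartheta/\pi$ is irrational, that is, if $\Theta(E)$ avoids a certain countable set. After a wait, $s_{k+1}=Ms_k$. So if $E$ is irrational, waiting brings $\pm u$ arbitrarily near any given unit vector. We start with $E=\rho\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, where $\rho\in(\delta/2,\delta)$ is chosen to make $E$ irrational.

*Step 2. Turning the rows.* Suppose that $E$ is irrational and is joined to $E'$ by a path in $\mathbf U$ along which the row lengths are constant. We claim that finitely many waits and row moves lead, within $\mathbf U$, to an irrational matrix arbitrarily near $E'$.

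We may take the path to be piecewise linear in the polar angles of the rows. A row move with $\sigma=1$ and suitable $u$ turns a row through any prescribed small angle $\alpha$ and multiplies its length by $\cos\alpha$. Following the path by $O(m)$ turns of size $O(1/m)$ loses only $O(1/m)$ in length. For large $m$ this gives a finite chain of row moves in $\mathbf U$ ending near $E'$.

By waiting, we can make each of these moves with $\pm u$ and $\sigma$ arbitrarily near the intended values, provided the matrices stay irrational. Along a row move, $\Theta$ is a rational function of $\sigma$. Either it keeps the value that it has at $\sigma=0$, or it takes each value finitely often. In both cases all but countably many $\sigma$ near the intended one give an irrational matrix. This proves the claim. No iterate vanishes in the process, since matrices in $\mathbf U$ are nonsingular.

*Step 3. Two destinations.* The eigenvalues of $E$ are nonreal exactly when $(E_{11}-E_{22})^2<-4E_{12}E_{21}$. Keep the row lengths $\rho_1,\rho_2$ and the signs of the off-diagonal entries fixed. Scaling the diagonal down to zero preserves the inequality, so by Step 2 we can approach an antidiagonal matrix. Near it, the least singular value of $M$ exceeds $(\delta/2)/(1+2\delta)>\delta/3$. A sufficiently long wait there yields

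$$|x_k|\ge(\delta/3)^k.\tag{4.7}$$

We can also continue the path from the antidiagonal matrix by giving it the diagonal $(\alpha,-\alpha)$, with $\alpha$ increasing from zero. The trace is zero, and the determinant is $\sqrt{(\rho_1^2-\alpha^2)(\rho_2^2-\alpha^2)}-\alpha^2$. The path stays in $\mathbf U$ until the determinant vanishes. Thus we can also come arbitrarily near a nilpotent matrix $N$ with row lengths $\rho_1,\rho_2$.

*Step 4. Passing through an exact update.* Let $E$ be irrational and near $N$, and let $z$ denote a unit vector orthogonal to $u$. Since $E$ is not skew-symmetric, we can wait until $u$ is near the null space of $N$ and $\tau=z^TEz\ne0$. Make an exact update at this iteration $k$. The new matrix is $E'=bz^T$, with $b=Ez$. It is as near $N$ as we please, so its trace $\tau$ is as small as we please, and $|b_i|$ is near $\rho_i$.

The step $s_{k+1}$ is not parallel to $u$. Otherwise $Es_k=-x_{k+1}=(I+E')s_{k+1}=s_{k+1}$, and $E$ would have a real eigenvector. Hence $x_{k+2}=-E's_{k+1}$ is a nonzero multiple of $b$. Wait at iteration $k+1$. Since $E'b=\tau b$, the step $s_{k+2}$ is parallel to $b$, and $x_{k+3}=-\tau s_{k+2}\ne0$.

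At iteration $k+2$ make a row move with $\sigma\in[\frac12,1]$. The trace and determinant of the resulting matrix are

$$\tau\Bigl(1-\frac{\sigma b_i^2}{|b|^2}\Bigr)\qquad\text{and}\qquad(-1)^i\sigma\tau\,\frac{b_1b_2\det(b,z)}{|b|^2},$$

where $\det(b,z)^2=|b|^2-\tau^2$. Choose $i$ to make the determinant positive. It is then at least a fixed multiple of $|\tau|$, while the square of the trace is at most $\tau^2$. The move changes $E'$ by at most $|\tau|$. So the new matrix lies in $\mathbf U$ if the approximations above are close enough. As a function of $\sigma$, $\Theta$ has a pole at zero and so is not constant. We can therefore choose $\sigma$ to make the new matrix irrational.

We have shown how to achieve (4.7), and how to pass through an exact update, each time beginning and ending at an irrational matrix with a nonzero iterate. Alternating the two proves the theorem. ∎

In this run $\omega_k=1$ at each exact update, so the theorem also shows that (3.1) cannot be omitted from Theorem 3.1. We have not determined whether $\sum\sigma_k(2-\sigma_k)=\infty$ suffices in Corollary 3.2(a) when $\sup\sigma_k=2$.

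## Appendix.

Here the matrices $B_k$ are arbitrary and sparsity plays no part. By Dennis and Moré (1974), q-superlinear convergence is equivalent to $(B_k-J)s_k=o(|s_k|)$. The theorem below says what remains when this is known only along a subsequence. It is related to the Poincaré–Perron theory of difference equations (see Pituk (2002)), but the coefficient matrices are not assumed to converge.

THEOREM A.1. *Let $\{x_k\}$ be generated by (1.1), with $x_k\to x_*$, $x_k\ne x_*$, and $\{B_k^{-1}\}$ bounded.*

(a) *If $(P_\mu)$ holds, and if $|M_k|\le L$ and $\|M_k\|\le D$ for large $k$, where $0<\mu<L\le D$, then (4.4) holds.*

(b) *If $(P_\mu)$ holds for every $\mu>0$, then (1.2) holds.*

(c) *If, in addition to the hypothesis of* (b), *$J$ is symmetric positive definite and every $B_k$ is symmetric, then $q_k\to0$.*

The proof needs two lemmas. The first is a variant of the small-gain argument of control theory. Eigenvalues are allowed on both sides of the circle, and a condition on the last vector takes the place of stability.

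LEMMA A.2. *Let $\mu,R>0$, and let $M\in\mathbf R^{n\times n}$ satisfy*

$$|(zI-M)^{-1}|\le\frac1{3\mu}\quad\text{for all complex }z\text{ with }|z|=R.\tag{A.1}$$

*Suppose that $m\ge0$ and*

$$|v_{l+1}-Mv_l|\le\mu|v_l|\quad(0\le l\le m),\qquad|v_{m+1}|\le\mu|v_m|.\tag{A.2}$$

*Then $|v_l|\le\mu^{-1}R^{l+1}|v_0|$ for $0\le l\le m$, and $|v_{m+1}|\le R^{m+1}|v_0|$.*

*Proof.* The function $V(z)=\sum_{l=0}^mz^{-l}v_l$ satisfies

$$(zI-M)V(z)=zv_0-z^{-m}v_{m+1}+\sum_{l=0}^mz^{-l}(v_{l+1}-Mv_l).$$

By Parseval's identity, its root mean square on $|z|=R$ is $S=(\sum_{l=0}^mR^{-2l}|v_l|^2)^{1/2}$. Taking root mean squares of both sides gives

$$3\mu S\le R|v_0|+\mu S+\mu S.$$

Hence $S\le R|v_0|/\mu$, which is the first assertion. The second follows from $|v_{m+1}|\le\mu|v_m|$. ∎

LEMMA A.3. *In each of the following cases, (A.1) holds for some $R\in(0,a]$:*

(i) *$|M|\le L$ and $a=8L^{1-1/n}\mu^{1/n}\le L$;*

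(ii) *$\|M\|\le D$, $\mu<D$, and $a=10D/\sqrt{\log(D/\mu)}$;*

(iii) *$M$ is symmetric and $a=6(n+1)\mu$.*

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M$. We use Chebyshev's theorem that, on an interval of length $h$, a monic polynomial of degree $d\ge1$ has maximum modulus at least $2(h/4)^d$.

In case (i), choose $R\in(0,a]$ with $\prod_i\bigl|R-|\lambda_i|\bigr|\ge\frac32(a/4)^n$. For $|z|=R$,

$$|(zI-M)^{-1}|\le\frac{|zI-M|^{n-1}}{|\det(zI-M)|}\le\frac{(2L)^{n-1}}{\frac32(a/4)^n}=\frac1{3\mu}.$$

In case (ii), we use Carleman's inequality

$$|(I-A)^{-1}|\,\bigl|\det(I-A)\,e^{\operatorname{tr}A}\bigr|\le\exp\bigl(\tfrac12+\tfrac12\|A\|^2\bigr).$$

It follows on applying $t^2\le e^{t^2-1}$ to the $n-1$ largest singular values of $I-A$. Call $\lambda_i$ large if $|\lambda_i|>a/4$, and let $d$ be the number of large eigenvalues. Choose $R\in[a/2,a]$ so that the product of $\bigl|R-|\lambda_i|\bigr|$ over the large eigenvalues is at least $(a/8)^d$, and let $|z|=R$.

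The product of $|1-\lambda_i/z|$ over the large eigenvalues is then at least $8^{-d}$. Each large eigenvalue satisfies

$$\tfrac18|e^{\lambda_i/z}|\ge\exp\bigl(-(16\log8+8)|\lambda_i|^2/a^2\bigr)\ge\exp(-42|\lambda_i|^2/a^2).$$

For the others, $|\lambda_i/z|\le\frac12$, so

$$|(1-\lambda_i/z)e^{\lambda_i/z}|\ge\exp(-|\lambda_i/z|^2)\ge\exp(-4|\lambda_i|^2/a^2).$$

Now $\sum|\lambda_i|^2\le D^2$ by Schur's inequality. With $A=M/z$ and $\ell=\log(D/\mu)$, Carleman's inequality gives

$$|(zI-M)^{-1}|\le\frac4a\,e^{44D^2/a^2}=\frac{0.4\sqrt\ell}{D}\,e^{0.44\ell}\le\frac{e^\ell}{3D}=\frac1{3\mu},$$

since $1.2\sqrt\ell\le1+0.56\ell\le e^{0.56\ell}$.

In case (iii), the $n$ intervals of length $6\mu$ centered at the $|\lambda_i|$ do not cover $(0,a]$. Any uncovered $R$ will do. ∎

*Proof of Theorem A.1.* By (1.1) and the standard hypothesis,

$$e_{k+1}=M_ke_k+o(|e_k|),\qquad M_j-M_k=B_k^{-1}(B_j-B_k)B_j^{-1}J.$$

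Assume $(P_\mu)$. Given $k$, let $m\ge0$ be the least integer with $q_{k+m}\le\mu$. For $k\le j\le k+m$, the norm $\|B_j-B_k\|$ is bounded by the tail from $k$ of the series in $(P_\mu)$. Consequently, for all large $k$, (A.2) holds with $M=M_k$ and $v_l=e_{k+l}$, whatever the size of $m$. With $a$ as in case (i) or (ii) of Lemma A.3, we obtain

$$|e_{k+l}|\le\mu^{-1}a^{l+1}|e_k|\quad(0\le l\le m),\qquad|e_{k+m+1}|\le a^{m+1}|e_k|.\tag{A.3}$$

To prove (a), apply (A.3) at $k$, then at $k+m+1$, and so on. The second inequality carries no constant factor, so the two together give $|e_j|=O(a^j)$. This proves both bounds in (4.4), except when the first exceeds $L$. In that case the first follows from $\limsup q_k\le L$.

To prove (b), let $L$ bound all $|M_k|$ and all $q_k$, let $\mu\le8^{-n}L$, and take $a$ from case (i). If $m\ge n$, then (A.3) gives $|e_{k+n}|\le8^nL^{n-1}a|e_k|$. If $m<n$, then $|e_{k+n}|\le L^{n-1}\mu|e_k|$. Both coefficients tend to zero with $\mu$.

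To prove (c), let $\kappa$ be the condition number of $J^{1/2}$. For large $k$, the vectors $v_l=J^{1/2}e_{k+l}$ and the symmetric matrix $M=I-J^{1/2}B_k^{-1}J^{1/2}$ satisfy (A.2) with $\kappa\mu$ in place of $\mu$. If $m\ge1$, then case (iii) and Lemma A.2 with $l=1$ give $q_k\le36(n+1)^2\kappa^2\mu$. If $m=0$, then $q_k\le\mu$. Since $\mu$ is arbitrary, $q_k\to0$. ∎

COROLLARY A.4. *Let $J$ and $B_0$ be symmetric positive definite. Suppose that, in (1.1), the BFGS update with the pair $(s_k,y_k^\chi)$ is made on an infinite set $K$ of iterations at which $s_k^Ty_k^\chi>0$, and that $B_{k+1}=B_k$ otherwise. If $x_k\in\Omega\setminus\{x_*\}$ for all $k$ and $\sum|e_k|^p<\infty$, then $q_k\to0$.*

*Proof.* Byrd and Nocedal (1989, Thm. 3.2) consider BFGS updates of a symmetric positive definite matrix with arbitrary pairs $(s_j,y_j)$ such that $s_j^Ty_j>0$ and $\sum|y_j-Js_j|/|s_j|<\infty$. They show that the matrices and their inverses are bounded and that $(B_j-J)s_j=o(|s_j|)$.

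Apply this to the pairs with $k\in K$. Along $K$ we obtain $F(x_{k+1})=y_k^\chi-B_ks_k=o(|s_k|)$, and hence $q_k\to0$. For every $\mu>0$, the series in $(P_\mu)$ therefore has only finitely many nonzero terms, and Theorem A.1(c) applies. ∎

## REFERENCES

A. ALPHONSE, P. DVURECHENSKY AND C. SIROTENKO (2026), *Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates*, arXiv:2602.08069.

C. G. BROYDEN (1965), *A class of methods for solving nonlinear simultaneous equations*, Math. Comp., 19, pp. 577–593.

C. G. BROYDEN, J. E. DENNIS JR. AND J. J. MORÉ (1973), *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12, pp. 223–245.

R. H. BYRD AND J. NOCEDAL (1989), *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26, pp. 727–739.

J. E. DENNIS JR. AND J. J. MORÉ (1974), *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28, pp. 549–560.

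J. E. DENNIS JR. AND H. F. WALKER (1985), *Least-change sparse secant update methods with inaccurate secant conditions*, SIAM J. Numer. Anal., 22, pp. 760–778.

G. T. HERMAN (1975), *A relaxation method for reconstructing objects from noisy X-rays*, Math. Programming, 8, pp. 1–19.

T. G. KOLDA, D. P. O'LEARY AND L. NAZARETH (1998), *BFGS with update skipping and varying memory*, SIAM J. Optim., 8, pp. 1060–1083.

E. KOPECKÁ AND V. MÜLLER (2014), *A product of three projections*, Studia Math., 223, pp. 175–186.

D. LIN, H. YE AND Z. ZHANG (2021), *Explicit superlinear convergence rates of Broyden's methods in nonlinear equations*, arXiv:2109.01974.

F. MANNEL (2021), *Convergence properties of the Broyden-like method for mixed linear–nonlinear systems of equations*, Numer. Algorithms, 88, pp. 853–881.

E. S. MARWIL (1979), *Convergence results for Schubert's method for solving sparse nonlinear equations*, SIAM J. Numer. Anal., 16, pp. 588–604.

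J. J. MORÉ AND J. A. TRANGENSTEIN (1976), *On the global convergence of Broyden's method*, Math. Comp., 30, pp. 523–540.

B. B. PETERSON AND K. S. NARENDRA (1982), *Bounded error adaptive control*, IEEE Trans. Automat. Control, 27, pp. 1161–1168.

M. PITUK (2002), *More on Poincaré's and Perron's theorems for difference equations*, J. Difference Equ. Appl., 8, pp. 201–216.

L. K. SCHUBERT (1970), *Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian*, Math. Comp., 24, pp. 27–30.
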